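# Single-Server Bounds for Max Scalar Scheduling with Regular Potentials in Networks of Constrained Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

We study scheduling policies whose queue weights are the gradient of a potential $G$, in networks with fixed routes, time-varying service constraints and load strictly inside the capacity region. For smooth potentials of polynomial growth and bounded Markov modulated arrivals, Leonardi gave conditions under which all polynomial moments of the backlog are finite.

We prescribe no growth rate. We assume that the direction of $\nabla G$ varies slowly and meets a boundary condition, that $G$ does not decrease along rays, and that its sublevel sets are asymptotically convex on scales small compared with the backlog. The last property holds for all quasiconvex and all positive homogeneous $C^1$ potentials.

We prove that, on every sample path, the backlog is at most an affine function of the workload of one single-server queue. For quasiconvex potentials, the speed of this server and the slope of the bound do not depend on $G$. Consequently a finite mean suffices for stability under stationary ergodic inputs. Under Markov modulated inputs, $p+1$ moments of the arrivals give $p$ moments of the backlog, and light-tailed arrivals give exponential tails. The scale in the convexity assumption cannot be reduced. Among monotone potentials that satisfy this assumption, our other conditions are necessary and sufficient for throughput optimality in all networks.

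## I. Introduction

In an input-queued switch or a wireless network, only certain sets of queues can be served together, and a scheduler must pick one of them in every slot. Tassiulas and Ephremides [19] showed that weighting each queue by its length, and maximizing the total pressure of the served queues, stabilizes every load inside the capacity region. Later work introduced nonlinear and non diagonal weights. In the formulation of Meyn [13] and Leonardi [8], the weight vector is the gradient of a potential $G$. The resulting policy is called $\nabla G$-*max scalar*.

The stability proofs use $G$ as a Lyapunov function, so their hypotheses and conclusions are tied to the growth of $G$. In [8] the arrivals are bounded, $G$ must grow polynomially when the input is correlated, and the conclusion concerns polynomial moments. The policy, however, sees only the direction of $\nabla G$. Consider three queues with weights

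$$\log(1+x^{(1)}),\qquad (x^{(2)})^{10},\qquad e^{\sqrt{x^{(3)}}}-1 .$$

If the arrivals have polynomial tails, the expected drift of $G$ is infinite. The weights are not scale invariant, so the usual fluid model is not available either.

This paper replaces the growth assumptions by assumptions on the shape of the level sets of $G$. Under them, the network is dominated on every sample path by a single-server queue, and it inherits the stability, moment and tail properties of that queue. For monotone potentials of this shape we also obtain necessary and sufficient conditions for throughput optimality. Finding such conditions is named in [8] as the long-term goal.

Sect. II describes the model, and Sect. III compares our results with earlier ones. Sect. IV gives the deterministic criteria that take the place of drift conditions. Sect. V states the main results and Sect. VI concludes. The proofs are in the appendices.

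## II. Preliminary definitions and notations

We use the model of [8]. Time is slotted and there are $M$ virtual queues. Vectors are rows, $\|\cdot\|$ is the Euclidean norm, $e_m$ is the $m$-th unit vector, and $\mathbb N$ includes zero. The queue lengths $X_t\in\mathbb N^M$ start from a deterministic $X_0$ and evolve as

$$X_{t+1}=X_t+A_t-D_t(I-R). \tag{1}$$

Here $A_t\in\mathbb N^M$ counts external arrivals and $D_t$ counts departures. The $0$–$1$ matrix $R$ describes fixed loop-free routes, so $I-R$ is invertible. The network is *single-hop* if $R=0$.

The service constraints depend on a state $S_t$ in a finite set $\mathcal S$, and are *static* if $|\mathcal S|=1$. For each $s\in\mathcal S$ we are given a finite nonempty set $\mathcal D(s)\subset\mathbb N^M$ that is closed under decreasing components. A vector $D$ is *feasible* at time $t$ if $D\in\mathcal D(S_t)$ and $D\le X_t$. We fix $d\ge1$ that bounds $\|D\|$ and $\|D(I-R)\|$ on all the sets $\mathcal D(s)$. Since $X_{t+1}\ge X_t-D_t$,

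$$\|X_t\|\le\|X_{t'}\|+d\,(t'-t)\qquad\text{for }t\le t'. \tag{2}$$

### A. Inputs

We call $(A_t,S_t)_{t\ge0}$ the *input*. Our main theorem treats it as an arbitrary sequence. In the corollaries it is random, with $\mathbb E\|A_t\|<\infty$, and of one of two kinds:

- *Stationary ergodic.*
- *Markov modulated.* There is a finite irreducible Markov chain $J_t$ such that, given its path, the pairs $(A_t,S_t)$ are independent, with laws determined by $J_t$. Moment assumptions are meant to hold in every state of $J_t$.

In both cases $\Lambda$ is the stationary mean of $A_t$ and $\pi$ is the stationary law of $S_t$. The inputs of [8] are Markov modulated with bounded arrivals.

### B. Stability Definitions

The network is *weakly stable* if $\lim_{x\to\infty}\limsup_{t}\Pr\{\|X_t\|>x\}=0$. It is $F(X)$-*stable* if $\limsup_t\mathbb E F(X_t)<\infty$.

### C. Capacity Region

A pair $(\Lambda,\pi)$ is *admissible* if $\Lambda(I-R)^{-1}$ lies in the interior of $\sum_s\pi_s\operatorname{conv}\mathcal D(s)$. Put $h_s(U)=\max_{D\in\mathcal D(s)}\langle U,D(I-R)\rangle$. An admissible pair has a *margin* $\epsilon>0$, meaning that

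$$\sum_s\pi_sh_s(U)\ge\langle U,\Lambda\rangle+\epsilon\qquad\text{for all unit vectors }U. \tag{3}$$

Note that $0\le h_s(U)\le d$, $\|\Lambda\|\le d$ and $\epsilon\le d$.

A policy is *throughput optimal* in a network if, for every admissible Markov modulated input and every tie-breaking rule, some finite set of queue vectors is reached with probability one from every initial state. We do not assume that the queue process is irreducible.

## III. Previous Work and Paper Contribution

Eryilmaz, Srikant and Perkins [5] extended the result of [19] to diagonal weights whose relative variation over bounded distances vanishes. Non diagonal weights were treated by Ross and Bambos [15] for quadratic potentials, and by Meyn [13] for perturbed monotone potentials. Wunder, Zhou and Kasparick [20] proposed slow variation and boundary conditions on the *normalized* weights. Our conditions (C3) and (C4) have that form.

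Our starting point is [8, Theorems 5 and 6, Corollary 2]. There $G$ is $C^2$, superlinear and sub-exponential, with slowly varying derivatives and a suitably oriented gradient. All polynomial moments are shown to be finite for bounded i.i.d. arrivals and static constraints. For bounded Markov modulated inputs, $G$ must also be $C^\infty$ with polynomial growth. Theorems 7 and 8 of [8] extend these results to the policies with memory of Tassiulas [18].

Stronger conclusions are known for particular weights.

- Shah, Tsitsiklis and Zhong [16] prove exponential tails for weights $x^\beta$ with a common exponent and Bernoulli arrivals. Liang, Tang and Xu [9] bound finite-time peaks under the classical policy.
- Markakis, Modiano and Tsitsiklis [12] allow heavy tails and different exponents $\beta_m$, provided the arrivals at queue $m$ have $\beta_m+1$ moments. Logarithmic weights are analyzed in [6] for two queues sharing a server.
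- For linear diagonal weights and static constraints, Sharifnassab, Tsitsiklis and Golestani [17] bound the distance to the fluid trajectory by the cumulative fluctuation of the arrivals. This is the closest sample-path result that we know, and for those weights it is finer than ours.
- Dai and Meyn [2] pass from $p+1$ input moments to $p$ backlog moments in multiclass networks whose fluid model is known to be stable.

Our contributions are the following.

i) Theorem 3 bounds the backlog by a single-server queue, for every input sequence and every *regular* potential (Definition 4). No growth rate, scale invariance or second derivative is needed.

ii) For these potentials, Corollaries 1 and 2 remove the boundedness of the arrivals, give weak stability without Markov structure, and improve polynomial moments to exponential ones. For i.i.d. arrivals the moment condition is exact. Theorem 5 extends Theorem 3 and Corollary 2 to policies with memory.

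iii) Regularity includes a local convexity condition, (C2), that is not assumed in [8]. Proposition 1 shows that Theorem 3 fails without it, even if it is kept on any prescribed smaller scale.

iv) Theorem 4 characterizes throughput optimality in all networks among monotone potentials that satisfy (C2).

## IV. Sample-Path Stability Criteria

A scheduler makes $G$ decrease only at a small angle to the level sets, and only while the input is close to its mean. The two criteria below bound the length of such a trajectory. They are proved in Appendix A.

**Definition 1.** An $(\alpha,\theta)$-*path* of length $L$ is a sequence $x_0,\dots,x_L\in\mathbb R^M$ with $\|x_i-x_{i-1}\|\le1$, in which each index $i\ge1$ is labelled *good* or *bad*. A good index $i$ carries a unit *normal* $n_i$ and a real *level* $g_i$, such that

$$\langle n_i,x_{i-1}-x_i\rangle\ge\alpha, \tag{4}$$

$$\langle n_i,x_j-x_i\rangle\le\theta\|x_j-x_i\|\qquad\text{for all good }j\text{ with }g_j\le g_i. \tag{5}$$

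We write $B$ for the number of bad indices, and $\Delta=\max\{0,\max_{i\text{ good}}\langle n_i,x_0-x_i\rangle\}$.

**Theorem 1.** *For every $M$ and $\alpha>0$ there is $\theta\in(0,1]$ such that every $(\alpha,\theta)$-path in $\mathbb R^M$ satisfies*

$$\theta L\le B+\Delta. \tag{6}$$

Length bounds for steepest descent on quasiconvex functions go back to Manselli and Pucci [11]; see also [3]. Errors as in (5) appear in [4]. We borrow from this literature the idea of charging length to finitely many linear functionals. Those papers allow neither a general angle nor bad steps, so we prove the version we need.

**Definition 2.** A *potential* is a function $G\in C^1(\mathbb R_+^M)$ whose gradient is nonzero outside a bounded set. We put $U(X)=\nabla G(X)/\|\nabla G(X)\|$ and consider two conditions.

**(C1)** $\langle\nabla G(X),X\rangle\ge0$ whenever $\|X\|$ is large enough.

**(C2)** For every $\theta>0$ there is $\delta(\theta)\in(0,1]$ such that, whenever $\|X\|$ is large enough,

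$$G(Y)\le G(X)\ \text{ and }\ \|Y-X\|\le\delta(\theta)\|X\|\quad\Longrightarrow\quad\langle U(X),Y-X\rangle\le\theta\|Y-X\| .$$

We call $\delta(\cdot)$ the *modulus* of $G$.

If $G$ is quasiconvex, that is, its sublevel sets are convex, then $G(Y)\le G(X)$ implies $\langle U(X),Y-X\rangle\le0$. Hence (C2) holds with $\delta\equiv1$. If also $G(X)\to\infty$, taking $Y=0$ gives (C1).

**Theorem 2.** *Let $G$ satisfy (C1) and (C2), and let $\alpha>0$. There is $K\ge1$, depending only on $M$, $\alpha$ and the modulus, and for every $\sigma>0$ there is $r_0<\infty$, with the following property. Let $Y_0,\dots,Y_L\in\mathbb R_+^M$ satisfy $\|Y_i\|\ge r_0$ and $\|Y_i-Y_{i-1}\|\le\sigma$. If $\langle U(Y_i),Y_{i-1}-Y_i\rangle\ge\alpha\sigma$ for all but $B$ indices $i\ge1$, then*

$$L\le K\big(\|Y_0\|/\sigma+B\big).$$

## V. Main Results

The proofs for this section are in Appendix B.

**Definition 3** ([8])**.** The $\nabla G$-*max scalar* policy selects, with arbitrary tie-breaking,

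$$D_t\in\operatorname*{arg\,max}_{D\text{ feasible at time }t}\ \langle\nabla G(X_t),D(I-R)\rangle. \tag{7}$$

**Definition 4.** A potential is *regular* if it satisfies (C1), (C2) and the following two conditions for every $m$. The limits are uniform as $\|X\|\to\infty$ in $\mathbb N^M$.

**(C3)** $U(X+e_m)-U(X)\to0$.

**(C4)** On the face $x^{(m)}=0$, the positive part of the $m$-th component of $U(X)(I-R)^{\top}$ tends to zero.

Conditions (C3) and (C4) are normalized forms of the slow variation and boundary conditions in [8].

Divide time into *frames* $[kT,(k+1)T)$, and let $N_k(s)$ be the number of slots of frame $k$ with $S_t=s$. The *deviation* of the frame is

$$\xi_k=\Big\|\sum_{t=kT}^{(k+1)T-1}(A_t-\Lambda)\Big\|+d\sum_{s\in\mathcal S}\big|N_k(s)-\pi_sT\big|. \tag{8}$$

The deviations feed a single server of speed $\eta$:

$$Z_0=\|X_0\|,\qquad Z_{k+1}=\max\{0,\ Z_k+\xi_k-\eta T\}. \tag{9}$$

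**Theorem 3.** *Let $(\Lambda,\pi)$ be admissible with margin $\epsilon$, and let $G$ be regular. There are $\eta>0$ and $C<\infty$, depending only on $M$, $d$, $\epsilon$ and the modulus of $G$, with the following property. For every $T\ge1$ there is $b<\infty$ such that, under the $\nabla G$-max scalar policy,*

$$\|X_{kT}\|\le b+C\,Z_k\qquad\text{for all }k\ge0, \tag{10}$$

*for every input sequence and every initial state. In particular, one pair $(\eta,C)$ serves for all regular quasiconvex potentials.*

The constant $b$ depends on $G$. Times inside a frame are covered by (2).

**Corollary 1.** *If $G$ is regular and the input is stationary ergodic and admissible, the network is weakly stable under the $\nabla G$-max scalar policy.*

**Corollary 2.** *Let $G$ be regular and let the input be Markov modulated and admissible. Under the $\nabla G$-max scalar policy:*

1. *For suitable $T$ and $b$, the mean time to reach $\{\|X\|\le b\}$ is at most $2\|X_0\|/\eta+2T$. In particular, the policy is throughput optimal.*
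2. *If $p>0$ and $\mathbb E\|A_t\|^{p+1}<\infty$, the network is $\|X\|^p$-stable. For i.i.d. arrivals with $\mathbb E\|A_t\|^{p+1}=\infty$, no policy is $\|X\|^p$-stable.*
3. *If $\|A_t\|$ has an exponential moment, the network is $e^{\gamma\|X\|}$-stable for some $\gamma>0$ that depends on $G$ only through its modulus.*

**Remark.** The following potentials are regular.

1. *Diagonal weights, with any routing.* Let $\partial_mG=f_m(x^{(m)})$, where each $f_m$ is continuous, nondecreasing and unbounded, $f_m(0)=0$, and $f_m(x+1)/f_m(x)\to1$. Then $G$ is convex, and (C3) holds because $\|\nabla G\|\to\infty$. This covers the example of Sect. I.

2. *Convex non diagonal potentials.* For $R=0$, take $G=XQX^\top$ with $Q$ symmetric positive definite and nonpositive off the diagonal, as in [15]. The constants $\eta$, $C$ and $\gamma$ then do not depend on $Q$, however badly it is conditioned. For any routing, take $G=f(X)Pf(X)^\top$ with $f(x)=x\log(1+x)$ applied componentwise, as in [13], and with $P$ symmetric positive definite and nonnegative. Here (C3) holds because the Hessian is $o(\|\nabla G\|)$.

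3. *Nonconvex potentials.* Condition (C2) holds if $G=G_1+G_2$, where $G_1$ is convex and $\nabla G_2(Y)-\nabla G_2(X)=o(\|\nabla G(X)\|)$ whenever $Y-X=o(\|X\|)$. Indeed, in that case
$$G(Y)-G(X)\ge\langle\nabla G(X),Y-X\rangle-o\big(\|\nabla G(X)\|\,\|Y-X\|\big).$$
Hence every positive $C^1$ potential that is homogeneous of degree above one and satisfies (C4) is regular. For $R=0$ this includes the potentials $\langle X^{1+\beta}P,X^{1+\beta}\rangle$ of [8], with $\beta>0$ and $P$ symmetric positive definite. If such a potential is monotone, its sum with one from item 1 is also regular.

The range of distances in (C2) is the smallest possible.

**Proposition 1.** *Let $0\le\psi(r)=o(r)$. There are a single-hop network of two queues with static constraints, constant admissible arrivals, and a potential $G$ with the following properties. Conditions (C1), (C3) and (C4) hold, and so does (C2) restricted to $\|Y-X\|\le\psi(\|X\|)$. Yet (10) fails for every choice of $\eta$, $C$, $T$ and $b$.*

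We turn to necessity. A potential is *monotone* if $\nabla G\ge0$.

**Theorem 4.** *Let $G$ be a monotone potential that satisfies (C2), for example a monotone quasiconvex one. The following are equivalent.*

*(a) Condition (C3) holds, and for each $m$ the $m$-th component of $U(X)$ tends to zero as $\|X\|\to\infty$ in $\mathbb N^M$ with $x^{(m)}=0$.*

*(b) The $\nabla G$-max scalar policy is throughput optimal in every network of $M$ queues.*

*(c) It is throughput optimal in every single-hop network of $M$ queues with static constraints.*

*In this case $G$ is regular for every routing matrix, so Theorem 3 and its corollaries apply.*

As an application, let $G=f(X)Pf(X)^\top$ with $f(x)=x+\vartheta(e^{-x/\vartheta}-1)$, where $P$ is symmetric positive definite and nonnegative, and $p_{12}>0$. This potential is monotone and convex, and it is listed among the examples of [8]. However, $\partial_1G/\partial_2G$ vanishes at $xe_2$, while at $e_1+xe_2$ it tends to $f'(1)p_{12}/p_{22}>0$. So its gradient does not vary slowly at the boundary, and by Theorem 4 no fixed $\vartheta>0$ makes it throughput optimal in every network.

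### A. Policies with memory

Call slot $t$ a *hit* if $D_t$ satisfies (7). Following [8, 18], a *policy with memory* is a non-anticipating, possibly randomized policy with two properties:

1. If $t'<t$ is the most recent slot with $S_{t'}=S_t$, then
$$\langle\nabla G(X_t),D_t(I-R)\rangle\ge\langle\nabla G(X_t),\min(D_{t'},X_t)(I-R)\rangle. \tag{11}$$
2. Given the past and $S_t$, slot $t$ is a hit with probability at least a fixed $p_0\in(0,1)$.

Call slot $t$ *stale* if its frame contains no hit $t'\le t$ with $S_{t'}=S_t$. Let $\nu_k$ be the number of stale slots in frame $k$.

**Theorem 5.** *For a regular potential and a policy with memory, Theorem 3 holds with $\xi_k$ replaced by $\xi_k+2d\nu_k$ in (9). All conclusions of Corollary 2 hold as well, with $T$, $b$ and $\gamma$ depending also on $p_0$.*

## VI. Conclusions

For regular potentials, max scalar scheduling has the stability and moment properties of a single-server queue, whatever the growth of $G$. Among monotone potentials that satisfy (C2), throughput optimality in all networks already implies these stronger properties.

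Two questions remain open. Theorem 1 is proved by compactness, so we obtain no explicit dependence of $\eta$ and $C$ on the margin. Also, Theorem 4 does not cover weights that can be negative.

## Appendix A. Proofs of Theorems in Section IV

**Proof of Theorem 1.**

*Step 1: a minimal set of normals.* Fix $\alpha$. Call a compact subset $\mathcal N$ of the unit sphere *tame* if, for some $\theta\in(0,1]$, inequality (6) holds for all $(\alpha,\theta)$-paths whose normals are within $\theta$ of $\mathcal N$. Any smaller $\theta$ then works too. The empty set is tame, since in that case $L=B$. We must show that the sphere is tame.

If $\mathcal N$ is tame with constant $\theta$, every compact set contained in its $\theta/2$-neighbourhood is tame. By compactness, the intersection of a nested family of non-tame sets is therefore non-tame. So if the sphere is not tame, Zorn's lemma gives a minimal non-tame set $\mathcal N\ne\emptyset$. We show that this set is tame, a contradiction.

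Consider an $(\alpha,\theta)$-path with normals within $\theta$ of $\mathcal N$. All constants below, including those in $O(\cdot)$, depend only on $\mathcal N$ and $\alpha$. We take $\theta$ small in terms of them.

*Step 2: complete intervals, links and chains.* Let $\mathcal E$ be the span of $\mathcal N$ and $\Pi$ the orthogonal projection onto it. Every normal satisfies $\|n_i-\Pi n_i\|\le\theta$. Choose a basis $v_1,\dots,v_k\in\mathcal N$ of $\mathcal E$ and put $u=\sum_lv_l$. By continuity there are $\rho,\gamma_0>0$ such that any $w_1,\dots,w_k\in\mathcal E$ with $\|w_l-v_l\|\le\rho$ have two properties:

- the map $\lambda\mapsto\sum_l\lambda_lw_l$ from $\mathbb R^k$ to $\mathcal E$ has all singular values at least $\gamma_0$;
- $u=\sum_l\mu_lw_l$ with all $\mu_l\in[\frac12,2]$.

Write $B(s,t)$ and $\Delta(s,t)$ for the quantities $B$ and $\Delta$ of the subpath $x_s,\dots,x_t$. Call $(s,t]$ *complete* if, for each $l$, it contains a good index $i$ with $\|n_i-v_l\|\le\rho$.

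By minimality, the sets $\{v\in\mathcal N:\|v-v_l\|\ge\rho/2\}$ are tame, with a common constant $\theta_0$. For $\theta\le\min(\theta_0,\rho/2)$, the normals of an incomplete interval are all within $\theta$ of one of these sets. Thus

$$\theta_0(t-s)\le B(s,t)+\Delta(s,t)\qquad\text{if }(s,t]\text{ is incomplete}. \tag{12}$$

Put $c=\min(\theta_0/4,\alpha/2)$. If $(s,t]$ is the shortest complete interval starting at $s$, then

$$2c(t-s)\le B(s,t)+\Delta(s,t). \tag{13}$$

This follows from (12) applied to $(s,t-1]$ when $t-s\ge2$, and from (4) when $t-s=1$.

Put $\kappa=4/c$. An interval $(s,m]$ of length $\ell=m-s\ge1$ is a *link* if $m$ is good and there are good indices $i_0,\dots,i_k$, its *witnesses*, with

$$\begin{gathered}
g_{i_l}\ge g_m\ \text{ and }\ \|x_{i_l}-x_s\|\le\kappa\ell\quad(0\le l\le k),\\
\|n_{i_l}-v_l\|\le\rho\quad(1\le l\le k),\qquad \langle n_{i_0},x_s-x_{i_0}\rangle\ge\ell/\kappa.
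\end{gathered} \tag{14}$$

The witnesses need not lie in $(s,m]$. The vectors $w_l=\Pi n_{i_l}$, $1\le l\le k$, have the two properties above.

A *chain* is a sequence of consecutive links $(s_0,s_1],\dots,(s_{q-1},s_q]$. Write $y_j=x_{s_j}$, $\ell_j=s_j-s_{j-1}$ and $\ell=s_q-s_0$. Let $\theta<\kappa^{-2}$ and $1\le j<q$. If $i_0$ is the first witness of link $j+1$, then (14) and (5) force $g_{s_j}>g_{i_0}\ge g_{s_{j+1}}$. So the levels $g_{s_j}$ decrease. By (5), every witness $i$ of any link $j$ then satisfies

$$\langle n_i,y_{j'}-x_i\rangle\le2\kappa\theta\,(s_{j'}-s_{j-1})\qquad\text{for all }j'\ge j. \tag{15}$$

*Step 3: the length of a chain.* Let $\Delta^*$ be the maximum of $\langle n_i,y_0-x_i\rangle$ over all witnesses of the chain. It is positive by (14). We claim that

$$\ell\le C_1\Delta^* \tag{16}$$

for a constant $C_1$. Put $\bar\lambda=1/(2k\kappa^2)$. For link $j$ and $\lambda\in[0,\bar\lambda]^k$, consider the affine function

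$$\phi_j(z)=\langle n_{i_0},z-x_{i_0}\rangle+\sum_{l=1}^k\lambda_l\langle n_{i_l},z-x_{i_l}\rangle .$$

Its coefficients sum to at most 2. By (14) and (15), for $j'\ge j$,

$$\phi_j(y_{j-1})\ge\frac{\ell_j}{2\kappa},\qquad\phi_j(y_{j'})\le4\kappa\theta(s_{j'}-s_{j-1}),\qquad\phi_j(y_0)\le2\Delta^*. \tag{17}$$

As $\lambda$ varies, $\Pi\nabla\phi_j$ has norm at most 2 and covers a ball of radius $\gamma_0\bar\lambda/2$ in $\mathcal E$. Fix a finite $\gamma_0\bar\lambda/2$-net $\mathcal Q$ of the ball of radius 2 in $\mathcal E$. For each link choose $\lambda$ so that $\Pi\nabla\phi_j\in\mathcal Q$, and call this vector the *colour* of the link. It differs from $\nabla\phi_j$ by at most $2\theta$.

Fix a colour $v$ that occurs. Let its links start at times $t_1<\dots<t_p$, and let $\ell'_1,\dots,\ell'_p$ be their lengths. By (17),

$$\frac{\ell'_h}{2\kappa}\le\langle v,x_{t_h}-x_{t_{h+1}}\rangle+(4\kappa+2)\theta\,(t_{h+1}-t_h)\qquad(h<p),$$

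$$\frac{\ell'_p}{2\kappa}\le\langle v,x_{t_p}-y_0\rangle+2\Delta^*+2\theta\ell .$$

On adding these, the scalar products telescope to $\langle v,x_{t_1}-y_0\rangle\le2(t_1-s_0)$. With $\Delta'=\Delta^*+4\kappa\theta\ell$ we obtain

$$\sum_h\ell'_h\le4\kappa\,(t_1-s_0+\Delta').$$

Order the colours by first appearance, and let $L_h$ be the total length of the links of the first $h$ colours. For the $h$-th colour, $t_1-s_0\le L_{h-1}$. Hence $L_h+\Delta'\le(1+4\kappa)(L_{h-1}+\Delta')$, and so $\ell\le(1+4\kappa)^{|\mathcal Q|}\Delta'$. For small $\theta$ this gives (16) with $C_1=2(1+4\kappa)^{|\mathcal Q|}$.

*Step 4: all chains advance in the direction $-u$.* We claim that

$$\langle u,y_q-y_0\rangle\le4k\kappa\,\ell_1-c_1\ell,\qquad c_1=\frac{\gamma_0}{8C_1}. \tag{18}$$

Put $z=y_q-y_0$. By (15), $\Delta^*\le\|\Pi z\|+3\kappa\theta\ell$. For small $\theta$, (16) then gives $\|\Pi z\|\ge\ell/(2C_1)$.

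Take the vectors $w_l$ of the first link and put $a_l=\langle w_l,z\rangle$. Then $\sum_l|a_l|\ge\gamma_0\|\Pi z\|$. By (14) and (15), each $a_l$ is at most $r=\kappa\ell_1+3\kappa\theta\ell$, so $a_l\le2r-|a_l|$. Therefore

$$\langle u,z\rangle=\sum_l\mu_la_l\le4kr-\frac{\gamma_0\ell}{4C_1},$$

which gives (18) for small $\theta$.

*Step 5: decomposition of the path.* Start at $s=0$. If $(s,L]$ is incomplete, stop. Otherwise let $(s,t]$ be the shortest complete interval starting at $s$, and distinguish two cases.

- If $B(s,t)\ge c(t-s)$, call $(s,t]$ a *gap* and continue from $t$.
- Otherwise (13) gives a good $i_0\in(s,t]$ with $\langle n_{i_0},x_s-x_{i_0}\rangle\ge c(t-s)$. Let $m$ be a good index of least level in $(s,t]$. Call $(s,m]$ a *block* and continue from $m$.

The gaps are disjoint, so their total length $\Gamma$ is at most $B/c$. For a block of length $\ell=m-s$, (5) gives

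$$t-s\ge\ell\ge\langle n_{i_0},x_s-x_m\rangle\ge(c-\theta)(t-s)\ge\tfrac c2(t-s).$$

Take as witnesses $i_0$ and the indices that make $(s,t]$ complete. They lie within $2\ell/c$ of $x_s$, and $\langle n_{i_0},x_s-x_{i_0}\rangle\ge c\ell$. Thus the block is a link. It remains a link if its left endpoint is moved back by at most $c\ell/2$ steps.

Now group the blocks into chains. The first block opens a chain. Suppose a later block has length $\ell$ and is separated from the preceding block by $e\ge0$ steps. If $e\le c\ell/2$, extend it back over these steps and append it to the current chain. Otherwise let it open a new chain.

Put $H=B+\Delta$. The first block starts at a time at most $\Gamma$, so its length is at most $(\Delta+\Gamma)/c$. The other opening links have total length at most $2\Gamma/c$. So all opening links together have length $O(H)$.

Suppose there is at least one chain, and let the last one start at $s^*$. At most $\Gamma$ steps before $s^*$ lie outside chains. Summing (18) over the earlier chains gives

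$$\langle u,x_0-x_{s^*}\rangle\ge c_1s^*-O(H).$$

For the opening link of the last chain, of length $\ell_1=O(H)$, (14) gives $\langle w_l,x_0-x_{s^*}\rangle\le\Delta+\kappa\ell_1+\theta s^*$. Hence

$$\langle u,x_0-x_{s^*}\rangle\le O(H)+2k\theta s^*.$$

For small $\theta$ we conclude that $s^*=O(H)$. The last chain has $\Delta^*\le\Delta+s^*$, so its length is $O(H)$ by (16).

The procedure therefore stops at an index $s=O(H)$. This is also true if there is no block. Finally, (12) gives $\theta_0(L-s)\le B+\Delta+s$. Thus $L=O(H)$, with a constant independent of $\theta$, and $\mathcal N$ is tame. ∎

**Proof of Theorem 2.**

Rescaling space preserves (C1) and the modulus, so we may take $\sigma=1$. Label the $B$ exceptional indices bad and the others good. Take $\theta$ from Theorem 1, and put $\delta=\delta(\theta/10)$ and $c=\theta\delta/32$. Choose $r_0\ge8/\delta$ so that, for $\|X\|\ge r_0/2$, the gradient is nonzero, (C1) holds, and (C2) holds with tolerance $\theta/10$.

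*Successors.* For an index $s$, let $w=\lfloor\delta\|Y_s\|/4\rfloor\ge\delta\|Y_s\|/8$, and call $(s,s+w]$ its *window*. Suppose that $s+w\le L$ and that the window has fewer than $\theta w/2$ bad indices.

Every $i$ in the window satisfies $2w\le\delta\|Y_i\|$. By (C2), the window is an $(\alpha,\theta)$-path with $n_i=U(Y_i)$ and $g_i=G(Y_i)$. Theorem 1 gives an index $i$ in it with $\langle n_i,Y_s-Y_i\rangle\ge\theta w/2$. We call $i$ the *successor* of $s$. If $\|Y-Y_s\|\le\theta w/4$, then $\|Y-Y_i\|\le2w$ and

$$\langle n_i,Y-Y_i\rangle\ge\theta w/4>\tfrac{\theta}{10}\|Y-Y_i\|.$$

By (C2) again,

$$G(Y)>G(Y_i)\qquad\text{for all }Y\in\mathbb R^M_+\text{ with }\|Y-Y_s\|\le c\|Y_s\|. \tag{19}$$

*Halving the norm.* Let $V_0=Y_s,V_1,V_2,\dots$ be the points at successive successors. Put $r=\|V_0\|$ and suppose that all these points have norm above $r/2$. By (19), $G(V_j)$ is decreasing.

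Partition the unit sphere into $Q$ cells of diameter at most $c/2$. If $j<j'$ and the directions of $V_j$ and $V_{j'}$ lie in the same cell, then

$$\|V_{j'}\|<(1-c/2)\|V_j\|. \tag{20}$$

Otherwise, let $Y$ be the point of norm $(1-c/2)\|V_j\|$ on the ray through $V_{j'}$. By (C1), $G(Y)\le G(V_{j'})\le G(V_{j+1})$. Also $\|Y-V_j\|\le c\|V_j\|$. This contradicts (19).

By (20), the norm can reach a new maximum only on the first visit to a cell. Passing to a successor at most doubles the norm, so all norms are at most $2^Qr$. By (20) again, each cell is visited at most $1+2(Q+1)/c$ times. So there are at most $Q'=Q(1+2(Q+1)/c)$ points $V_j$. Their windows all lie in $(s,s+C_0r]$, where $C_0=Q'2^Q$, and each has $\theta w/2\ge cr$.

Suppose now that $s+C_0r\le L$ and that $(s,s+C_0r]$ contains fewer than $cr$ bad indices. Then a further successor exists as long as the norms stay above $r/2$. Hence the path reaches norm at most $r/2$ within $C_0r$ steps.

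*Summation.* Start at $s=0$, and repeat the following while $s+C_0r\le L$, where $r=\|Y_s\|$.

- If $(s,s+C_0r]$ has fewer than $cr$ bad indices, move to the halving time. The quantity $s+2C_0\|Y_s\|$ does not increase.
- Otherwise move to $s+\lfloor C_0r\rfloor$. This passes at least $cr$ bad indices, and the same quantity increases by at most $(1+2C_0)C_0r$.

At the final index $s$,

$$L<s+2C_0\|Y_s\|\le2C_0\|Y_0\|+(1+2C_0)C_0B/c. \qquad∎$$

## Appendix B. Proofs of Theorems in Section V

A max scalar policy is a policy with memory in which every slot is a hit, so that $\nu_k=0$. We treat both kinds together, and in this appendix $\xi_k$ includes the term $2d\nu_k$. Averaging over frames is a standard device; see [14].

From (1), (8) and (9) we have

$$\|X_{(k+1)T}-X_{kT}\|\le\xi_k+2dT, \tag{21}$$

$$Z_k=\max\Big\{Z_0+\sum_{i=0}^{k-1}(\xi_i-\eta T),\ \max_{1\le j\le k}\sum_{i=j}^{k-1}(\xi_i-\eta T)\Big\}. \tag{22}$$

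Call frame $k$ *calm* if $\xi_k\le\epsilon T/4$. The total arrivals in a calm frame have norm at most $2dT$. Since arrivals are nonnegative, any two of the states $X_{kT},\dots,X_{(k+1)T}$ are then within $3dT$ of each other.

**Lemma 1.** *Assume (3), (C3) and (C4). For every $T$ there is $b_0$ such that, if frame $k$ is calm and $\|X_{(k+1)T}\|>b_0$, then*

$$\langle U(X_{(k+1)T}),\,X_{kT}-X_{(k+1)T}\rangle\ge\epsilon T/2 .$$

*Proof.* Put $U=U(X_{(k+1)T})$ and $P=U(I-R)^\top$. Below, $o(1)$ refers to $\|X_{(k+1)T}\|\to\infty$ with $T$ fixed, and is uniform over calm frames.

By (C3), $U(X_t)=U+o(1)$ throughout the frame. If $x_t^{(m)}<d$, then $X_t$ is within $d$ of the face $x^{(m)}=0$. By (C3) and (C4), the $m$-th component of $P$ is then at most $o(1)$. Truncation by $X_t$ lowers only such components, so

$$\langle P,\min(D,X_t)\rangle\ge\langle P,D\rangle-o(1)\qquad\text{for all }D\in\mathcal D(S_t).$$

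At a hit, this gives $\langle P,D_t\rangle\ge h_{S_t}(U)-o(1)$. By (11), each later slot of the frame with the same service state loses at most a further $o(1)$, and there are at most $T$ such slots. In a stale slot, $\langle P,D_t\rangle\ge h_{S_t}(U)-2d$. Summing (1) over the frame and using (8) and (3), we obtain

$$\langle U,X_{(k+1)T}-X_{kT}\rangle\le T\langle U,\Lambda\rangle-T\sum_s\pi_sh_s(U)+\xi_k+o(1)\le-\tfrac34\epsilon T+o(1). \qquad∎$$

**Proof of Theorem 3 and of the first assertion of Theorem 5.**

Apply Theorem 2 with $\alpha=\epsilon/(6d)$ and $\sigma=3dT$. The constant $K$ does not depend on $T$. Take $b_0\ge2r_0$ as in Lemma 1, and put

$$\eta=\frac{\epsilon}{18K},\qquad C=2\Big(1+\frac d\eta\Big),\qquad b=C(b_0+3dT).$$

If $\|X_{kT}\|\le b_0$, there is nothing to prove. Otherwise let $j$ be the least index such that $\|X_{iT}\|>b_0$ for all $j\le i\le k$. Join $X_{jT},\dots,X_{kT}$ by line segments. Since the endpoints are nonnegative vectors, every point on these segments has norm at least $b_0/2\ge r_0$.

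By Lemma 1, a calm frame is a single step that satisfies the descent condition of Theorem 2. By (21), any other frame $i$ can be cut into at most $\xi_i/\sigma+2\le9\xi_i/(\epsilon T)$ steps of length at most $\sigma$. We count these steps as exceptional. With $\Sigma=\|X_{jT}\|+\sum_{i=j}^{k-1}\xi_i$, Theorem 2 gives

$$k-j\le\frac{9K}{\epsilon T}\,\Sigma,\qquad\text{that is,}\qquad\eta T(k-j)\le\frac\Sigma2 .$$

Together with (21), this yields

$$\|X_{kT}\|\le\Sigma+2dT(k-j)\le\Big(1+\frac d\eta\Big)\Sigma\le C\big(\Sigma-\eta T(k-j)\big).$$

If $j=0$, the last bracket is at most $Z_k$ by (22). If $j>0$, then $\|X_{jT}\|\le b_0+2dT+\xi_{j-1}$, and the bracket is at most

$$b_0+2dT+\eta T+\sum_{i=j-1}^{k-1}(\xi_i-\eta T)\le b_0+3dT+Z_k. \qquad∎$$

**Proof of Corollary 1.**

We use the construction of Loynes [10], allowing for the fact that the $T$-step shift need not be ergodic. Extend the input to negative times, and let $\xi(t)$ be the deviation (8) of the interval $[t,t+T)$. By the $L^1$ ergodic theorem, we can choose $T$ with $\mathbb E\xi(0)<\eta T$.

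By Birkhoff's theorem, the averages of $\xi(t+jT)$ over positive $j$, and over negative $j$, converge almost surely to a common limit $\bar\xi(t)$. This limit is $T$-periodic in $t$, and by ergodicity its average over a period is $\mathbb E\xi(0)$. Hence the first $t'\ge t$ with $\bar\xi(t')<\eta T$ satisfies $t'<t+T$. The process

$$V_t=\sup_{n\ge0}\sum_{j=1}^n\big(\xi(t'-jT)-\eta T\big)$$

is stationary and almost surely finite.

Apply Theorem 3 with frames starting at time $t'\bmod T$. The term of (22) that contains the initial state tends to $-\infty$ as $t\to\infty$. With (2) it follows that, almost surely, $\|X_t\|\le b+dT+CV_t$ for all large $t$. This implies weak stability. ∎

**Proof of Corollary 2 and of the second assertion of Theorem 5.**

We use the following theorem of Kiefer and Wolfowitz [7], [1, Theorem X.2.1]. Let $W$ be the supremum of a random walk whose i.i.d. increments have finite negative mean, and let $p>0$. Then $\mathbb EW^p<\infty$ if and only if the positive part of an increment has a finite moment of order $p+1$.

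Let $\mathcal F_k$ be the history before slot $kT$. Let $\xi^{(e)}$ have the law of the expression (8) when the modulating chain starts the frame in state $e$. For each service state and each $y\ge0$, the conditional probability of more than $y$ stale slots with that state in the frame is at most $(1-p_0)^y$. Hence, for $x\ge0$,

$$\Pr\{\xi_k>x\mid\mathcal F_k\}\le\min\Big\{1,\ \sum_e\Pr\{\xi^{(e)}>x/2\}+|\mathcal S|(1-p_0)^{x/(4d|\mathcal S|)}\Big\}.$$

Let $\zeta\ge0$ have the right-hand side as its tail function. The ergodic theorem gives $\mathbb E\xi^{(e)}=o(T)$, and the last term does not depend on $T$. So we can fix $T$ with $\mathbb E\zeta\le\eta T/2$.

1. Let $\tau$ be the first $k$ with $Z_k=0$, so that $\|X_{\tau T}\|\le b$. Up to time $\tau$, the walk $Z_0+\sum_{i<k}(\xi_i-\eta T)$ is at least $-\eta T$, and its conditional drift is at most $-\eta T/2$. Optional stopping gives $T\,\mathbb E\tau\le2\|X_0\|/\eta+2T$.

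2. The recursion (9) is monotone. By induction, $Z_k$ is stochastically dominated by the same recursion driven by i.i.d. copies $\zeta_i$ of $\zeta$. It is therefore dominated by $Z_0+W$, where $W=\sup_{n\ge0}\sum_{i=1}^n(\zeta_i-\eta T)$. If $\mathbb E\|A_t\|^{p+1}<\infty$, then $\mathbb E\zeta^{p+1}<\infty$, and so $\mathbb EW^p<\infty$. Now apply (10) and (2).

   Conversely, let the arrivals be i.i.d. Let $q_t$ and $a_t$ be the sums of the components of $X_t$ and $A_t$. Under any policy, $q_{t+1}\ge\max\{0,\,q_t+a_t-Md-\mathbb Ea_0\}$. So $q_t$ stochastically dominates the maximum, up to time $t$, of a random walk with these increments. If $\mathbb Ea_0^{p+1}=\infty$, the cited theorem and monotone convergence give $\mathbb Eq_t^p\to\infty$.

3. In this case $\zeta$ has an exponential moment, so $\varrho=\mathbb Ee^{\gamma'(\zeta-\eta T)}<1$ for some $\gamma'>0$. Then $\mathbb Ee^{\gamma'W}\le\sum_{n\ge0}\varrho^n<\infty$, and we take $\gamma=\gamma'/C$. The potential has entered the choice of $T$ and $\gamma$ only through $\eta$ and $C$. ∎

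**Proof of Proposition 1.**

*The potential.* Write $s=x^{(1)}+x^{(2)}$, $y=x^{(1)}-x^{(2)}$ and $u=y/s$. We choose three ingredients.

- $N(X)$ is smooth and positive away from the origin, and homogeneous of degree one. It equals $s$ for $|u|\le\frac12$, and equals $\max(x^{(1)},x^{(2)})$ near the axes.
- $\chi:\mathbb R\to[-\frac14,\frac14]$ and $\Psi$ are smooth, $\chi$ and $\Psi'$ are 1-periodic, and $\Psi'\ge20|\chi'|$. Each period contains two intervals on which $\Psi'=0$, one with $\chi=\frac14$ and one with $\chi=-\frac14$. We call them *terraces*.
- $\omega\ge1$ is smooth and increases to infinity so slowly that $r\omega'(r)\le1$ and $\omega(r)^2(1+\psi(r))=o(r)$. We let $\varphi$ satisfy $\varphi'(r)=\omega(r)/r$.

For $\|X\|\ge1$ put

$$G=\log N+\Psi(\varphi(N))+8\big(u-\chi(\varphi(N))\big)^2,$$

and extend $G$ smoothly to the rest of the orthant. Its derivative in $N$ at fixed $u$ is

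$$G_N=\frac1N+\varphi'\cdot\big(\Psi'-16(u-\chi)\chi'\big)\ge\frac1N .$$

So $\langle\nabla G,X\rangle\ge1$, which gives (C1) and $\|\nabla G\|\ge1/\|X\|$. On $x^{(1)}=0$ we have $\partial_1N=0$, $\partial_1u>0$ and $u<\chi$, so $\partial_1G<0$. The other axis is similar, and (C4) follows.

With $r=\|X\|$, the Hessian of $G$ is $O(\omega(r)^2/r^2)$. Hence $\nabla G(Y)-\nabla G(X)=o(\|\nabla G(X)\|)$ for $\|Y-X\|\le1+\psi(r)$. This gives (C3) and the restricted form of (C2). The function $e^{2G}$ defines the same policy and has superlinear, sub-exponential growth.

*The trajectory.* Let $\mathcal D=\{0,1,2\}^2$ and $A_t=\Lambda=(1,1)$, so that $\xi_k=0$. Break ties in favour of service. A queue holding at least two customers then shrinks by one if its weight is nonnegative, and grows by one otherwise. For $|u|\le\frac12$,

$$\partial_1G=G_N+\frac{16(u-\chi)(1-u)}s,\qquad\partial_2G=G_N-\frac{16(u-\chi)(1+u)}s .$$

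If both weights are nonnegative, $s$ falls by 2 and $y$ is unchanged. Otherwise exactly one weight is negative, $s$ is unchanged, and $y$ moves by 2 in the direction of $\chi s$.

Start from $y=0$ and a large even $s=s_0$. As long as $s\ge2s_0/3$, induction gives $|y|\le s_0/4+2$, and hence $|u|\le\frac12$.

When $\varphi(s)$ lies on a terrace, $G_N=1/s$, and both weights can be nonnegative only if $|u-\chi|\le\frac18$. So $s$ can decrease on a terrace with $\chi=\pm\frac14$ only when $\pm y\ge s/8$. The range $2s_0/3\le s\le s_0$ contains on the order of $\omega(s_0)$ terraces of alternating sign. Their widths in $s$ tend to infinity with $s_0$, so none is skipped. Each alternation changes $y$ by at least $s_0/6$, and so takes at least $s_0/12$ slots.

The time needed to reach $s<2s_0/3$ is therefore at least a constant times $s_0\,\omega(s_0)$. But (10) would give $\|X_t\|\le b$ at some time $t\le\|X_0\|/\eta+T$. This is a contradiction for large $s_0$. ∎

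**Proof of Theorem 4.**

Assume (a). Monotonicity gives (C1), and also $U(I-R)^\top\le U$, so (C4) holds for every $R$. Thus $G$ is regular, and (b) follows from Corollary 2. Clearly (b) implies (c).

Assume (c), and take any sequence $X^j\in\mathbb N^M$ with $\|X^j\|\to\infty$. Pass to a subsequence along which the coordinates in a set $F$ are constant and all the others tend to infinity. For a vector $Y$, let $Y_F$ be $Y$ with the coordinates outside $F$ set to zero. Let $\mathbf 1$ be the all-ones vector, and put

$$\mathbf 1'=\mathbf 1-\mathbf 1_F,\qquad O^j=X^j-X^j_F,\qquad\Omega=\{Y\in\mathbb Z^M:Y_F\ge0\}.$$

By a diagonal argument we may assume that $U(O^j+Y)$ converges, for every $Y\in\Omega$, to a unit vector $w(Y)\ge0$. To prove (a), it suffices to show that $w$ is constant and that its coordinates in $F$ vanish.

The sets $\mathcal D$ below consist of all vectors in $\mathbb N^M$ dominated by one of three *generators*. Since the weights are nonnegative, some truncated generator $\min(V,X_t)$ attains the maximum in (7). We break ties in favour of the first such generator. By (c), no fixed set $\mathcal D$ and admissible input can keep the state within a fixed distance of $O^j$ forever, for all large $j$.

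*Step 1: if $Y\in\Omega$ is positive on $F$, then $\langle w(Y),Y_F\rangle\le\sqrt M$.*

Suppose not, and take the generators $Y_F+\mathbf 1'$, $2\cdot\mathbf 1'$ and $4Y_F$. At $O^j+Y$ with $j$ large, their truncations are $Y_F+\mathbf 1'$, $2\cdot\mathbf 1'$ and $Y_F$. The first is selected, because $\langle w(Y),\mathbf 1'\rangle\le\sqrt M$. The constant arrivals $\Lambda=Y_F+\mathbf 1'$ therefore freeze the state. They are admissible, since $\Lambda$ is positive and $\frac43\Lambda$ is a convex combination of the last two generators. This contradicts (c).

*Step 2: the coordinates of $w$ in $F$ vanish.*

Suppose that $w(X)$ has a positive coordinate in $F$, for some $X\in\Omega$. Put $Y=X+n\mathbf 1_F-2M\mathbf 1'$. For large $n$ we have $\langle w(X),Y-X\rangle>0$. By (C2), $G(O^j+Y)>G(O^j+X)$ for large $j$. Applying (C2) at $O^j+Y$ then gives $\langle w(Y),Y-X\rangle\ge0$.

On the other hand, Step 1 gives $\langle w(Y),n\mathbf 1_F\rangle\le\sqrt M$. The coordinates of $w(Y)$ sum to at least one, so

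$$\langle w(Y),Y-X\rangle\le\sqrt M-2M\big(1-\sqrt M/n\big)<0$$

for large $n$. This is a contradiction.

*Step 3: $w$ is constant.*

Fix $Y\in\Omega$ positive on $F$, and suppose that $w(X)\ne w(Y)$ for some $X\in\Omega$. Choose an integer $r>\|X\|+\|Y\|$, and take the generators

$$V=\lceil nw(X)\rceil+r\mathbf 1,\qquad V'=\lceil nw(Y)\rceil+r\mathbf 1,\qquad V''=\lceil(V+V')/2\rceil+\mathbf 1 .$$

Since $\langle w(X),w(Y)\rangle<1$, we can fix $n$ so large that $V$ is the strictly best generator for $w(X)$, and $V'$ is the strictly best for $w(Y)$. For large $j$, truncation affects only coordinates in $F$, where $w$ vanishes. So the policy selects $D=\min(V,O^j+X)$ at $O^j+X$, and $D'=\min(V',O^j+Y)$ at $O^j+Y$. For large $j$ neither vector depends on $j$.

Let the arrivals alternate between $D+Y-X$ and $D'+X-Y$. These vectors are nonnegative: on $F$ they agree with $Y$ and $X$, and off $F$ the coordinates of $D$ and $D'$ are at least $r$. This input is Markov modulated. Its mean $(D+D')/2$ is positive and strictly below $V''$ in every coordinate, so it is admissible. Started at $O^j+X$ in the matching phase, the state alternates forever between $O^j+X$ and $O^j+Y$. This contradicts (c). ∎
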